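# Termination of Isolated UML Artifacts under Key Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Calvanese, Montali, Estañol and Teniente verify a class of UML artifact-centric models by arguing that instances which share no read-write object evolve in isolation. We ask what remains of this argument when the keys of the class diagram are enforced, so that a task which would duplicate a key value cannot execute. We consider such models over strings compared for equality, starting with no read-write objects.

Artifact termination becomes undecidable, already with one key and eight string constants, or with four keys and no constants. We then locate the decidability boundary in terms of the number of *rounds* in which an instance takes key values and gives them up. With any number of keys and constants, termination is elementary for one round, Ackermann-complete for two, and undecidable for three, even if lifecycles have no loops. The positive results place no bound on the number of simultaneously active instances.

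## 1. Introduction

Artifact-centric models describe a business process together with its data. In the BAUML approach, a UML class diagram describes the data, state machines and activity diagrams describe the lifecycles, and OCL contracts describe the tasks. A basic correctness requirement is *artifact termination*: whatever has happened so far, every artifact instance can still complete its lifecycle.

Calvanese, Montali, Estañol and Teniente [2] study when this requirement can be checked. Their main theorem concerns unidirectional, cardinality-bounded models. In these models each instance owns boundedly many objects and cannot reach those of another instance. The proof rests on the resulting *isolation property*, by which instances can be analyzed separately.

One part of a class diagram relates different instances even when no task does. A *key constraint* says that no two objects of a class agree on a given attribute, whoever owns them. Keys are declared for the classes of the running example of [2], but play no role in its analysis. We ask whether termination of otherwise isolated artifacts can still be decided when keys are enforced.

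A key is a very weak form of interaction. An instance cannot branch on the fact that a value is taken, and whatever it can do among other instances it can also do alone. It cannot create another instance or pass a value to one. Nevertheless, keys make termination undecidable. Under this semantics, the main theorem of [2] therefore needs a hypothesis on the constraints of the model.

To regain decidability, we count *rounds*. In a round, an instance first takes some key values and then gives some up. For models that start with no read-write objects and compare strings only for equality, we prove the following.

| Rounds per instance | Artifact termination |
|---|---|
| unbounded | undecidable with four keys and no constants, or one key and eight constants (Theorems 4.3, 4.4) |
| three | undecidable, even with loop-free lifecycles and one constant (Theorem 4.6) |
| two | Ackermann-complete; in ExpTime without constants (Theorem 4.9, Corollary 4.10) |
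| one | elementary (Theorem 4.11) |

In the last three rows the number of keys is part of the input. Complexity is measured on the register form of Section 2.

Section 2 presents the framework and Section 3 an example. Section 4 contains the results. Section 5 discusses related work, and Section 6 concludes.

## 2. The BAUML Framework with Keys

We consider unidirectional, cardinality-bounded BAUML models [2] under four assumptions:

- Initially there are no read-write objects, and the read-only data are fixed.
- An initial task accesses only the new instance, its objects and the read-only data.
- An object is deleted when its owner drops it.
- Keys on single attributes are the only constraints relating different instances. A task cannot execute if its result would violate a key.

The state of an instance and its boundedly many objects then consists of finite control information and a tuple of strings. An OCL contract amounts to an equality formula over these strings. We work directly with this register form.

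Let Δ be a countably infinite set of strings. A **keyed model** consists of:

- a finite set Q of control states, some of them *terminal*, and a number k of registers;
- a finite set K of *keys* and a finite set C ⊆ Δ of *constants*;
- for each q ∈ Q, a set κ(q) ⊆ K × {1,…,k};
- finitely many transitions (p, φ, q), with p ∈ Q ∪ {⊥} and q ∈ Q, where φ is a boolean combination of equalities between old register values, new register values and constants.

A *local state* is either ⊥, meaning "not yet created", or a tuple (q, d₁,…,d_k). Transitions define *steps* between local states in the usual way. New register values that φ does not determine represent task inputs. A *local run* is a sequence of steps starting from ⊥. Local runs are closed under permutations of Δ that fix the constants, which we call *renamings*.

A *slot* is a pair of a key A and a string d, written A(d). The local state (q, d₁,…,d_k) *holds* the slots A(d_i) with (A,i) ∈ κ(q), and ⊥ holds none. Holding A(d) means owning an object of class A with key value d. A step *claims* the slots that it adds and *releases* those that it removes.

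A *snapshot* assigns local states to countably many instances, all but finitely many being ⊥, so that no slot is held twice. When we speak of the instances of a snapshot, we mean the created ones. A *run* starts with no instance created and lets one instance step at a time, provided that the result is a snapshot.

The *trace* of a local run is a word over {c, r}. Each step contributes c if it claims something, followed by r if it releases something. A model is **n-round** if all its traces lie in (c\*r\*)ⁿ. This is a condition on a single instance, and can be checked on the finite graph of equality types of local states. It does not restrict steps that leave the held slots unchanged.

The models built in our reductions can all be drawn as unidirectional, 1-cardinality-bounded BAUML models. There is one artifact class with k string attributes, one class for each key, and a 0..1 role from the artifact class for each pair (A,i). A claim creates an object through that role and copies attribute i into its key. A release deletes the object.

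## 3. Example

A warehouse has an artifact `Transfer` with two attributes, *from* and *to*, which name distinct loading bays. It also has a class `Booking` with key *bay*. A transfer books *from*, then books *to*, and finally deletes both bookings and terminates.

No object is shared, and a transfer running alone always terminates. But suppose a transfer from a to b and a transfer from b to a have each made their first booking. Then neither can ever make its second. The isolation property thus fails in a one-round model.

Now modify the lifecycle. After booking *from*, a transfer makes a trial booking of *to* and withdraws it. Up to this point it may cancel, deleting its bookings. Afterwards it is committed, and must book *to* in order to terminate.

This two-round model does terminate. A failure would require a cycle of committed transfers, each waiting for the bay held by the next. Each made its trial before the next one booked that bay, and hence before the next one's trial. This is impossible around a cycle. The cyclic snapshot satisfies the key but is unreachable, so verification has to account for the order of past claims.

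## 4. Verification of Keyed Models

We start from unrestricted keyed models and reduce the number of rounds until termination becomes decidable.

### 4.1 Termination and Deadlocks

Following [2], a model **terminates** if, for every reachable snapshot and each of its instances, some continuation brings that instance to a terminal state.

**Lemma 4.1.** *Erasing all steps of some instances from a run yields a run.*

*Proof.* The remaining instances still hold disjoint sets of slots. ∎

Our reductions describe a model as a finite set of *scripts*. At creation, an instance chooses a script and receives pairwise distinct non-constant strings as parameters, which never change. While executing the script it may *cancel*, releasing everything and terminating.

At the end of its script an instance is *committed*. It then has a list of *exits*, each a set of slots. It can terminate only by claiming all slots of one exit, after which it releases everything. It *awaits* a slot if that slot alone is an exit. Except in Theorem 4.4, committed instances have no other steps. To *touch* a set of slots means to claim them together and then release them.

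A *deadlock* is a reachable snapshot that has at least one instance, in which all instances are committed and none of them can ever take an exit.

**Lemma 4.2.** *A model given by scripts fails to terminate if and only if it has a deadlock.*

*Proof.* An instance in a deadlock cannot terminate. Conversely, take a reachable snapshot with an instance that cannot terminate. Let all instances that can cancel, or have already claimed an exit, terminate. Then, without creating instances, let committed instances exit and terminate for as long as some continuation allows it. The bad instance remains. Erasing the terminated instances gives a deadlock, since by Lemma 4.1 new instances cannot help the remaining ones. ∎

### 4.2 Transducers, Queues and Counters

We use the following known results.

**(T)** Let L_in, L_out ⊆ {0,1}⁺ be disjoint regular languages. Let ρ be a length-preserving relation given by a finite automaton over {0,1}². A *solution* is a sequence w₀,…,w_n with w₀ ∈ L_in, w_n ∈ L_out and (w_j, w_{j+1}) ∈ ρ for all j < n. The existence of a solution is undecidable. Indeed, take blank-padded configurations of a Turing machine, coded in binary blocks, and let ρ be its step relation.

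**(Q)** A queue automaton has transitions (p, !a, q), which enqueue a, and (p, ?a, q), which dequeue a. It is undecidable whether it can go from a state q_in to a state q_out, starting and ending with an empty queue [1].

**(V)** Reachability in vector addition systems with states (VASS) is Ackermann-complete [3, 10, 11]. For hardness we may assume that each transition changes at most one counter, by ±1, and that the source and target vectors are zero.

**(P)** Reachability in continuous Petri nets, where transitions fire in fractional amounts, is decidable in polynomial time [6].

**(C)** Finite satisfiability of two-variable first-order logic with counting quantifiers is in NExpTime [16].

### 4.3 Unrestricted Models

An instance that succeeds in claiming a slot learns nothing, since it might be alone. In a run that ends in a deadlock, however, its partners must exist, and we can constrain when they arrived.

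**Theorem 4.3.** *Termination is undecidable for keyed models with four keys, two registers and no constants.*

*Proof.* We reduce from (T). The keys are D and E₀, E₁, E₂, with indices taken modulo 3. Each instance has parameters u and v. It *shows* a if it holds the two slots E_b(u) with b ≠ a.

To *write* a bit b while showing a, an instance switches in one step to showing a+1+b. To *read* a bit b, it touches E_{a+1+b}(v), where a is the index that it touched in its previous read, initially 0.

There are two scripts, *leader* and *relay*, of the following form.

1. Claim E₁(u) and E₂(u), thus showing 0.
2. Touch D(u).
3. Claim D(v) and keep it.
4. Perform N ≥ 1 iterations, with N chosen nondeterministically. In each, a leader writes a bit and then reads one, and a relay reads a bit and then writes one.
5. Commit and await D(u).

The finite control allows a leader to commit only if it wrote a word of L_in and read a word of L_out. A relay may commit only if the word it read and the word it wrote form a pair in ρ.

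Given a solution w₀,…,w_n, arrange a leader and n relays in a ring, the parameter v of each being the parameter u of its predecessor. All perform steps 1 and 2, and then all perform step 3. For each position of the words, the leader writes, the relays read and write in turn, and the leader reads. The result is a deadlock.

Conversely, consider a deadlock. For each instance X, the slot D(u_X) is held by a unique instance X′, and v_{X′} = u_X. The strings u_X are pairwise distinct, because each instance holds two of the three slots E_a(u_X). Hence X ↦ X′ is a permutation.

X touched D(u_X) before X′ claimed it for good. So X completed step 1 before X′ started reading, and X′ can touch E_a(u_X) only while X shows a. Each index touched differs from the previous one, and the first differs from 0. Every read of X′ therefore requires a new write of X. Thus N_{X′} ≤ N_X, and if equality holds then X′ reads exactly the word that X writes. Around a cycle of the permutation, equality must hold everywhere.

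The earliest write on a cycle belongs to a leader, since a relay first needs a write of its predecessor. Following the cycle from this leader to the next leader, possibly the same one, gives a solution. Lemma 4.2 concludes the proof. ∎

This proof uses one string under several keys, so that neighbors compete for several slots. With a single key, the slots that obstruct an instance may belong to many different instances. The next construction works for every such arrangement.

**Theorem 4.4.** *Termination is undecidable for keyed models with one key and eight constants.*

*Proof.* We again reduce from (T), and identify slots with strings. The constants are y, z and six *signals* c₀,…,c₅. There are three scripts:

- a *clock*, with parameters r₀, r₁;
- a *relay*, with parameters l₀, l₁, r₀, r₁;
- a *source*, with parameters l₀, l₁.

Clocks and relays are *readers*. Relays and sources are *writers*. Each script ends with a sequence of *stages* labelled c₀(c₁c₂c₃c₄)ᴺc₅, for some N ≥ 1 of its own choice.

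A clock *enters* by claiming z and all six signals. It touches {r₀, r₁} and then claims y. It keeps y and z from then on. During a stage c it *shows* c, by holding all signals except c. It passes from one stage to the next in a single step.

A writer *enters* by claiming {l₀, l₁}, and then releases l₁. From then on it holds exactly one of the two, and a *flip* exchanges them in one step. Next, a relay touches {r₀, r₁}, while a source touches y. A writer begins and ends each stage c by touching c.

In each period c₁c₂c₃c₄, a writer flips exactly once. It flips in stage c₁ to write 0, and in stage c₃ to write 1.

In stages c₀, c₂ and c₄, a reader *probes*: it chooses b ∈ {0,1}, the *result*, and touches r_b. The result in stage c₄ must differ from that in the preceding stage c₄, or in stage c₀ for the first period. The bit read in a period is 0 if its two results agree, and 1 otherwise.

To commit, a source must have written a word of L_in, a relay must have respected ρ, and a clock must have read a word of L_out. A source awaits z. The only exit of a reader is {r₀, r₁}. Committed writers may flip freely.

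*From a solution to a deadlock.* Form a line of a source, n relays and a clock, giving each reader as (r₀, r₁) the pair (l₀, l₁) of its predecessor. Let them enter and make their first touch one after another, from the clock back to the source. The clock then claims y, and all go through the stages together and commit. Each reader is obstructed by its predecessor, and the source by the clock.

*From a deadlock to a solution.* View each writer as an edge {l₀, l₁} in a multigraph on the non-constant strings. From its entry onward, each edge holds at least one of its endpoints.

This multigraph is a forest. On a cycle with h vertices, the last edge to enter would have needed two vertices while the other edges held at least h−1.

In the deadlock, each tree therefore has exactly one free vertex, and each edge holds its endpoint farther from that vertex. By flipping along a path, the free vertex can be moved anywhere in its tree. If the strings r₀ and r₁ of a reader X lay in different trees, both could be freed and X could exit. So they are joined by a path. Let next(X) be the edge of this path that entered last.

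When X touched {r₀, r₁}, some edge of the path had not yet entered, because h edges cannot fit on h−1 inner vertices. Hence next(X) entered after X. Iterating next thus always leads to a source. In particular the deadlock contains a source, and so it contains a clock holding z. This clock is unique.

Let X₀ be the clock and put X_{j+1} = next(X_j), until a source X_m is reached. Let N_j be the number of periods of X_j. The instances X₁,…,X_m entered after the clock, so they can touch a signal only while it is shown. No signal is shown before the clock claims y, and that claim follows the touch of y by X_m. Consequently, the paths of X₀,…,X_{m−1} are all complete before any of these readers probes.

While X_j holds r_b, each edge on its path holds the endpoint farther from r_b. So the result of a probe of X_j determines which endpoint X_{j+1} holds, through a fixed bijection.

All probes of X_j occur before c₅ is shown, and X_{j+1} cannot commit before then. The N_j alternations of the results in stages c₀ and c₄ must therefore come from flips in the script of X_{j+1}. Hence N_j ≤ N_{j+1}. Also N_m ≤ N₀, because the stage sequence of X_m is a subsequence of that of the clock. So all N_j are equal.

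Consecutive stages have different signals, and each X_j has as many stages as the clock. For j ≥ 1, both touches of the t-th stage of X_j must therefore fall in the t-th stage of the clock, and so must the flip or probe between them. Thus X_j reads exactly the word that X_{j+1} writes. The words written by X_m,…,X₁ form a solution. ∎

### 4.4 Three-Round Models

In both reductions, an instance claims the same slots over and over. We now remove all loops, by letting each instance take part in only one or two steps of the simulated machine.

For each *message type* ℓ, take two keys S_ℓ and R_ℓ. An *event* is a claiming step followed by a releasing step, which may release nothing. It sends and receives several *messages* ℓ(v), where v is a parameter.

- To *send* ℓ(v), the event claims S_ℓ(v) and R_ℓ(v), and releases R_ℓ(v). The script awaits R_ℓ(v).
- To *receive* ℓ(v), the event claims R_ℓ(v) and keeps it. The script awaits S_ℓ(v).

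Each script is a sequence of events and mentions each message at most once. One script, *start*, also claims and keeps a fixed slot over a constant. We order the events of a run by their claiming steps.

**Lemma 4.5.** *Such a model has a deadlock if and only if some nonempty finite set of instances, at most one of them a start, has an interleaving of all its events in which every message that occurs is sent once and received once, in this order.*

*Proof.* Consider a run that ends in a deadlock. The slots that are kept exclude two starts, two senders of one message, and two receivers of one message. All awaited slots are held, so each sender has a receiver and each receiver has a sender. The sender needs R_ℓ(v) to be free, so it comes first.

Conversely, such an interleaving can be executed one event at a time. At its end all awaited slots are held. ∎

**Theorem 4.6.** *Termination is undecidable for three-round keyed models with one constant and no loops.*

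*Proof.* We reduce from (Q). The message types are *head*, *tail* and the states of the queue automaton. The scripts are as follows.

- *Start* has one event, which sends q_in(x), tail(u) and head(u).
- For each pair of transitions (p, !a, q) and (p′, ?a, q′) with the same letter, a *letter* script has two events. The first receives p(x) and tail(u), and sends q(x′) and tail(v). The second receives p′(y) and head(u), and sends q′(y′) and head(v).
- *Stop* has one event, which receives q_out(x), tail(u) and head(u).

Each event takes at most one round, and the exit takes one more.

Given an accepting run of the automaton, take one letter instance for each enqueued letter. Its two events stand for the insertion and the removal of that letter. Use a new string for each configuration of the run, and a new string for each boundary of a letter in the enqueued word. This gives an interleaving as in Lemma 4.5.

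Conversely, take such an interleaving. Its first event receives nothing, so it is the unique start. From then on exactly one state message, one tail message and one head message are in transit, until a stop event occurs. No event can follow a stop. All messages are received, so the last event is a stop. The state messages show that the events in between spell a path from q_in to q_out.

List the letter instances as X₁,…,X_n in the order of their first events. The tail messages show that u(X₁) is the parameter u of the start, and that u(X_{i+1}) = v(X_i). The strings u(X_i) are distinct, since each tail message is received once. By induction, the head messages then force the second events to occur in the order X₁,…,X_n too.

So the i-th dequeue follows the i-th enqueue and carries the same letter, and every letter is dequeued. The path is an accepting run. ∎

### 4.5 Two-Round Models

We now prove that two rounds are decidable, for arbitrary keyed models. They may contain loops and inputs, and terminated instances may keep slots forever.

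We first split each transition in two, through a nonterminal state that stores the old and new registers and holds the old and new slots. The second half claims nothing, so in any run it can be executed immediately after the first. The split therefore preserves termination, and it preserves traces. Every step is now *claiming*, *releasing* or *silent*. We continue to write k for the number of registers.

The *support* of a local state s consists of its register values and the constants. Let W be a set of slots over this support, none of them held by s. We say that W *freezes* s if every non-silent step that is possible from s after some silent steps claims a slot of W. The state s is *stranded* if it cannot reach a terminal state by silent steps.

A *jam* is a snapshot in which some instance is stranded and every instance is frozen by a set of slots held by other instances.

**Lemma 4.7.** *An n-round model fails to terminate if and only if a jam is reachable.*

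*Proof.* In a continuation of a jam, none of its instances can be the first of them to take a non-silent step. So the stranded instance never terminates.

Conversely, take a reachable snapshot with an instance that cannot terminate. Each instance takes at most 2nk|K| non-silent steps in its life. Without creating instances, continue the run with as many non-silent steps as possible, and call the result σ. The bad instance is stranded in σ, since silent steps are never obstructed.

Consider an instance with local state s in σ. Let W consist of the slots over its support that others hold. If W did not freeze s, some silent path from s would end with a non-silent step claiming nothing in W. Rename the strings of this path that lie outside the support of s to strings not occurring in σ. The path becomes executable, which contradicts maximality. ∎

Cut a local run into *blocks* with trace in c⁺r⁺, followed by a *remainder* with trace in c\*. The *peak* of a block is the set held after its last claim. Its *residue* is the set held at its end. The next lemma is the classical serialization argument [5, 12].

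**Lemma 4.8.** *Every reachable snapshot is reached by a run that executes blocks without interruption and all remainders at the end.*

*Proof.* Execute each block at the moment of its last claim in the original run. During the block, the instance holds subsets of the peak, which it originally held at that moment. Every other instance holds its latest residue, or nothing, and this is a subset of what it originally held at that moment. During the remainders, all instances hold subsets of their final sets. ∎

**Theorem 4.9.** *Termination of two-round keyed models is decidable and Ackermann-complete.*

*Proof.* **Lower bound.** Given a VASS as in (V), use its states and counters as message types. Every script has a single event, so the model is two-round. Start sends q_in(x), and stop receives q_out(x). The script of a transition from p to q receives p(x) and sends q(x′). It also sends i(u) if the transition increments counter i, and receives i(u) if it decrements it.

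As in Theorem 4.6, an interleaving as in Lemma 4.5 spells a path from q_in to q_out. The number of messages of type i in transit is the value of counter i. It is never negative, and it ends at zero. Conversely, a run of the VASS gives such an interleaving, with a new string for each message. Hence the model terminates if and only if the target is unreachable.

**Upper bound.** We reduce the reachability of a jam to VASS reachability in four steps.

*Step 1: profiles.* An instance of a jam has at most two blocks. Let F be the set of slots that it holds in the jam.

An instance with at most one block is *short*. Its *profile* is (P, V, F, W), where P and V are the peak and residue of the block, both empty if there is none, and W freezes its final state. The profile also records whether this state is stranded.

An instance with two blocks is *long*. Its profile is (P, V, P′, F), listing the peak and residue of each block. It can make no further claim, as that would start a third round, so it is frozen by ∅. A stranded long instance would thus be a jam on its own. We test for this first, and assume from now on that there is none.

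Consider the profiles of all local runs of these two forms that end in a frozen state. Each mentions at most 2k non-constant strings, so there are exponentially many up to renaming. They can be listed in exponential time: for each candidate, search the graph of equality types of local states relative to its strings and the constants. The same search performs the preceding test.

*Step 2: scheduling profiles.* A *configuration* consists of a flag, a multiset Π of *pending* triples, and three sets of slots. The set M contains the slots currently held, G those that will be held in the jam, and U those that must be held in the jam. Initially all are empty and the flag is down. There are three kinds of moves.

- *Run* a short profile (P, V, F, W). This requires P ∩ M = F ∩ G = ∅. It adds V to M, F to G and W to U. It raises the flag if the profile is stranded.
- *Open* a long profile (P, V, P′, F). This requires P ∩ M = F ∩ G = ∅. It adds V to M, F to G and the triple (V, P′, F) to Π.
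- *Close* a triple (V, P′, F) of Π. This requires P′ ∩ (M∖V) = ∅. It removes the triple and replaces M by (M∖V) ∪ F.

A sequence of moves is *successful* if it ends with Π empty, U ⊆ G and the flag raised.

By Lemma 4.8, a reachable jam gives a successful sequence. Conversely, given a successful sequence, execute the corresponding blocks in that order, and then all remainders. The conditions on M make the blocks executable. The disjointness of the sets F makes the remainders executable. The inclusion U ⊆ G and the flag make the result a jam.

*Step 3: separating the pending triples.* A pending triple ties several strings together, and Π is unbounded. So we cannot yet treat strings as independent tokens. We remove almost all of these ties, using the fact that long instances await nothing.

Call a long profile *anchored* if V ∪ F contains a slot over a constant. Given a profile that is not anchored and a string d occurring in F, its *restriction to d* keeps only the slots over {d} ∪ C in each of the four sets. We call the result a *unary* profile on d.

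Allowing unary profiles is sound. Each can be realized by a copy of the original local run, in which all strings outside {d} ∪ C are renamed to strings that no other instance uses. The additional slots conflict with nothing.

Anchored and unary profiles also suffice. In a successful sequence, replace each long profile that is not anchored by its restrictions to all strings occurring in its set F. Open them consecutively where it was opened, and close them consecutively where it was closed. The restriction to d keeps slots only over d, and claims slots only over {d} ∪ C. So the restrictions do not obstruct each other. For all other moves, M can only become smaller, while G and U are unchanged. The sequence remains successful.

From now on we allow only short, anchored and unary profiles. The sets V of pending triples are pairwise disjoint, and so are their sets F. Hence at most 2|K||C| anchored triples are pending at any time, and at most |K| unary triples are pending on each string.

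*Step 4: counting strings.* The *record* of a string d lists the keys A with A(d) in M, in G and in U, respectively. It also lists the unary triples pending on d, with d replaced by a placeholder. There are exponentially many records. A record is *good* if it has no pending triple and each of its U-keys is a G-key.

We build a VASS. Its control state stores, up to renaming:

- the flag and the records of the constants;
- the pending anchored triples, with the records of the strings that they mention.

For each nonempty record, a counter gives the number of remaining strings with that record. These data determine the configuration up to renaming.

A move mentions at most 2k non-constant strings. Each is stored in the control state, or is counted by a counter, or is one of the infinitely many other strings with the empty record. The requirement and the effect of the move depend only on their records and the control state. The VASS first subtracts one token for each counted string involved. It then updates the records, stores those that an anchored pending triple mentions, and adds the other nonempty ones to the counters.

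Finally, we let the VASS discard tokens of good records. This is sound, as it just means that the string is never used again. A successful sequence then exists if and only if the VASS can reach the zero vector with the flag raised, no anchored triple pending, and good records for all constants.

The VASS has exponential size. The upper bound follows from (V) and Lemma 4.7. ∎

The lower bound uses a constant to make the start unique. Without constants, the problem is much easier.

**Corollary 4.10.** *Termination of two-round keyed models without constants is in ExpTime.*

*Proof.* No profile is anchored, so the control state of Step 4 consists of the flag alone. Replace it by a place that receives a token whenever a stranded profile is run. We obtain a Petri net of exponential size. A jam is reachable if and only if the empty marking can reach a marking with some number n ≥ 1 of tokens on this place and none elsewhere.

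This holds if and only if the marking with n = 1 is reachable in the continuous semantics. In one direction, divide a run by n. In the other, the amounts fired along a fixed sequence of transitions satisfy linear constraints with integer coefficients, so they can be chosen rational. Multiplying by a common denominator gives an ordinary run from the empty marking. Now apply (P). ∎

### 4.6 One-Round Models

With one round, constants no longer cause non-elementary complexity.

**Theorem 4.11.** *Non-termination of one-round keyed models is in 2NExpTime.*

*Proof.* An instance of a jam either has no block, and is described by (F, W), or has one block, is frozen by ∅, and is described by (P, F). As before, we first test whether an instance of the second kind can be stranded, and then assume that none can.

Apply Step 3 to the instances of the second kind, calling one anchored if F contains a slot over a constant. This leaves at most |K||C| anchored blocks, and at most |K| unary blocks on each string. Let S consist of the constants and the strings mentioned by anchored blocks. Its size is polynomial.

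For d ∉ S, the unary blocks on d keep slots only over d, and no other block mentions d. They can therefore be moved together to the beginning of the run, where no constant slot is held. We call them the *group* of d. The remaining blocks form the group of S. Each group is a sequence of polynomially many blocks that is executable on its own.

Treat each possible group as a single profile (F, ∅). Its set F contains the slots that the group keeps, together with Z(e), for a new key Z and every string e of {d} or S respectively. Then a jam is reachable if and only if there is a finite family of groups and blockless instances such that:

- their sets F are pairwise disjoint;
- every set W is contained in the union of the sets F;
- some member is stranded.

We have just shown necessity. For sufficiency, the key Z ensures that different groups use different non-constant strings, and that at most one group keeps constant slots. Execute that group after the other groups, and the blockless instances last.

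These conditions can be written in two-variable logic with counting. The elements are the members of the family and the strings. Singleton predicates name the constants, and unary predicates give the profile of each member up to renaming. Binary predicates link a member to its first, second, … non-constant string. We require each such string to be unique, and the strings of one member to be distinct.

The statements "x finally holds A(y)" and "A(y) is in the set W of x" are then quantifier-free formulas H_A(x,y) and W_A(x,y). We require a stranded member and, for each key A,

∀y ∃^{≤1}x H_A(x,y) and ∀y (∃x W_A(x,y) → ∃x H_A(x,y)).

The sentence can be built in exponential time, so the claim follows from (C) and Lemma 4.7. ∎

## 5. Related Work

The setting and the termination property come from [2]. Its Theorem 4.4 places no condition on the constraints of a model, and its proof does not examine them. Our results do not affect its argument for termination when no constraint relates different instances. For shared read-write objects, [2] obtains decidability by bounding the number of active instances. Montali and Calvanese [15] study the related soundness problem for relational case-centric processes.

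Deutsch et al. [4] show that functional dependencies can make the verification of artifact systems undecidable. There the process queries the constrained database, whereas our instances never read each other's data. Correctness of individual objects has also been studied for Petri nets with identifiers, where it is undecidable in general [19], and for object-centric workflow nets, where it is decidable [13]. In both models, transitions synchronize objects explicitly.

Slots behave like locks with names from an infinite domain, and we use several ideas from work on locks. Communication by overlapping acquisitions, and the ordering of threads by their acquisition histories, are due to Kahlon, Ivančić and Gupta [9]. Gimbert et al. [8] use an initial phase to force processes into such communication. The undecidability of parameterized rings goes back to Suzuki [17]. One round is two-phase locking [5], and counting identical components by a vector addition system is standard [7].

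The closest result is that of Mascle, Muscholl and Walukiewicz [14]. They prove undecidability for dynamically created processes with four locks each, and ExpTime-completeness under nested locking. Their processes build the network themselves, by creating fresh locks and passing them to their children. Here no instance controls the network. Our reductions must work for every pattern of coinciding inputs, and our algorithms must cover patterns of arbitrary treewidth. Bounding rounds is also incomparable with nesting, since it permits any order of release.

Vandevoort et al. [18] quantify in a similar way over all instantiations of transaction templates. Their question is robustness against an isolation level, rather than termination.

## 6. Conclusions

Key constraints alone make termination undecidable for artifacts that share no objects. Decidability is restored, for any number of instances, if each instance takes and gives up key values in at most two rounds. In the presence of constants this bound is exact, and the two-round problem is as hard as Petri net reachability. A modeler can check the number of rounds on a single lifecycle.

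We leave three questions open. Theorem 4.6 uses a constant and a number of keys that grows with the input, and we do not know whether either can be avoided. We also do not know whether termination is decidable with a single key and no constants. Finally, we have not shown that the bounds of Corollary 4.10 and Theorem 4.11 are tight.
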